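# Each Objective Removes Half a Dimension: Smoothed Pareto Regret in Contextual Bandits with Similarity Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that conflicting objectives make the contextual bandit problem with similarity information polynomially easier than each of its single-objective versions. We propose Anchored Contextual Zooming (ACZ), whose Pareto regret depends only on the arms that nearly tie with a Pareto optimal arm in all objectives. We then study arbitrary Lipschitz rewards under a small random linear perturbation. For $d_x$-dimensional contexts, $d_y$-dimensional arms and $m$ objectives, let
$$d^*=d_x+\tfrac12\max\{d_y-m+1,\,0\}.$$
We prove a $\tilde\Omega(T^{(1+d^*)/(2+d^*)})$ lower bound on the minimax Pareto regret. ACZ matches it in an explicit range that includes $m=2\le d_y$, $d_y\ge 3(m-1)$ and $m\ge 2d_y+1$. Optimizing one objective, or any fixed weighted sum, requires $d_x+d_y/2$ in place of $d^*$. ACZ has a strictly smaller exponent than this for every $m\ge2$ and in all dimensions.

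## 1 INTRODUCTION

Many sequential decisions, such as setting a dose or a transmission power, are made from a continuum of options, depend on side information, and are judged by several criteria. Turğay, Öner and Tekin [1] modeled such tasks as multi-objective contextual bandits with similarity information. Their algorithm, Pareto Contextual Zooming (PCZ), has Pareto regret $\tilde O(T^{(1+d_p)/(2+d_p)})$, where $d_p$ measures the set of nearly Pareto optimal context-arm pairs. They obtain a matching lower bound by making all objectives identical.

That lower bound does not address conflicting objectives, which are the reason for the model. Conflict enlarges the Pareto front, and so it can increase $d_p$. A learner can avoid this by optimizing a single objective, at the rate given by that objective's zooming dimension $d_z$. We ask whether conflict allows a smaller exponent than every $d_z$.

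It does, because an arm can be dropped once it is known to offer a different trade-off, even if it is not known to be worse. ACZ uses this by repeatedly penalizing the distance to the best reward vector found so far. We obtain three results.

1. On every instance, ACZ replaces $d_p$ by a *tie dimension*, which is never larger (Theorem 1).
2. After a small random linear perturbation of any Lipschitz reward, ACZ beats the single-objective exponent for every $m\ge2$ (Theorem 2). With enough objectives, the arm dimension disappears from the exponent (Theorem 3).
3. No algorithm gains more than half a dimension per additional objective (Theorem 4). This determines the minimax exponent in the range given in Corollary 2.

For example, with two objectives, two-dimensional arms and no context, the smoothed minimax Pareto regret is $\tilde\Theta(T^{3/5})$. Optimizing either objective costs $\tilde\Omega(T^{2/3})$, and the guarantee of PCZ is no better than $T^{5/7}$.

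Our results concern the Pareto regret only. PCZ also aims to spread its selections over the Pareto front, whereas ACZ settles on one trade-off for each context.

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 presents ACZ, Section 5 bounds its regret, and Section 6 gives the lower bound. Section 7 states what remains open. Three auxiliary lemmas are proved in the appendix.

## 2 RELATED WORK

We discuss bandits with similarity information, multi-objective bandits, and the sources of our techniques. Table 1 compares the exponents.

**Table 1: The dimension $e$ in the regret bound $\tilde O(T^{(1+e)/(2+e)})$**

| Algorithm | General instance | Example 1 ($m\le d_y+1$) |
|---|---|---|
| PCZ [1] | $d_p$ | $d_x+(d_y+m-1)/2$ |
| Contextual Zooming on one objective [2] | $d_z$ | $d_x+d_y/2$ |
| ACZ (this paper) | tie dimension | $d_x+(d_y-m+1)/2$ |

Zooming bounds for scalar rewards were developed in [3, 4] and extended to contexts in [2]. Potfer and Perchet [5] refine them using integrals of the suboptimality gap. Like the algorithms in [6, 7], ACZ eliminates arms on a dyadic partition. Theorem 4(ii) shows that no regret bound for a fixed weighted sum of the objectives can give our rates.

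The Pareto regret was introduced in [8] and related to the regrets of individual objectives in [9]. For finitely many arms, Guan and Xu [10] attain the logarithmic regret scale of the easiest objective. Xue et al. [11] show that identification with two arms can be easier than in the easiest objective, by a factor of order $m$. Our separation concerns cumulative regret and changes the power of $T$.

Smoothed analysis is due to Spielman and Teng [12]. In multi-objective optimization it has been used to count Pareto optimal solutions [13, 14]. The accumulating penalties in ACZ come from the variational principles of Ekeland [15] and of Borwein and Preiss [16]. Averaging a Fourier transform over linear maps is a standard method for projection theorems [17, 18]. The counting step in Theorem 3 is of the kind used for generic embeddings [19]. Lemma 4(iii) is a quantitative version of the classical fact that a generic linear tilt gives quadratic growth at the maximum.

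## 3 PROBLEM DESCRIPTION

Let $\mathcal X=[0,1]^{d_x}$ and $\mathcal Y=[0,1]^{d}$, where $d_x\ge0$ and $d=d_y\ge1$. There are $m\ge2$ objectives and $T\ge2$ rounds. The contexts $x_1,\dots,x_T$ are arbitrary and fixed in advance. In round $t$ the learner sees $x_t$, selects $y_t\in\mathcal Y$, and observes $\mu(x_t,y_t)+\kappa_t\in\mathbb R^m$. Each coordinate of $\kappa_t$ is 1-sub-Gaussian given the past and $y_t$.

**Assumption 1.** The function $\mu$ is 1-Lipschitz, with the supremum norm on both $\mathcal X\times\mathcal Y$ and $\mathbb R^m$.

An arm is Pareto optimal for $x$ if no arm is at least as good in all objectives and better in one. The set of such arms is $\mathcal O(x)$. The Pareto suboptimality gap and the Pareto regret are
$$\Delta(x,y)=\max_{y'}\min_i\big(\mu^i(x,y')-\mu^i(x,y)\big)\in[0,1],\qquad \mathrm{Reg}(T)=\sum_{t=1}^T\Delta(x_t,y_t).$$

**Definition 1 (Ties).** The $r$-tie number is the outer integral
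$$N^{\rm tie}_r=r^{-d_x-d}\int_{\mathcal X}\ \sup_{y^*\in\mathcal O(x)}\mathrm{vol}\{y:\|\mu(x,y)-\mu(x,y^*)\|_\infty\le r\}\,dx .$$
The instance has *tie dimension at most* $e\in[0,d_x+d]$, with constant $c\ge1$, if $N_r^{\rm tie}\le cr^{-e}$ for all $r\in(0,1]$.

The dimension $d_p$ in [1] is defined in the same way from the $r$-packing number $N_r$ of $\{\Delta\le12r\}$. Every arm counted in Definition 1 has $\Delta\le r$. Hence $N_r^{\rm tie}\le2^{d_x+d}N_r$.

**Example 1.** Let $\mu^i(x,y)=-\|y-p_i\|_2^2/(4d)$, where $p_1,\dots,p_m$ are affinely independent interior points with convex hull $K$. Each objective has $d_z=d_x+d/2$.

Let $p=\sum_i\alpha_ip_i$ be the projection of $y$ onto $K$. Moving from $y$ to $p$ gains at least $\|y-p\|_2^2/(4d)$ in every objective, and no arm gains more in $\sum_i\alpha_i\mu^i$. Thus $\Delta=\mathrm{dist}(y,K)^2/(4d)$, and $d_p=d_x+(d+m-1)/2$.

The differences $\mu^i-\mu^1$ are affine. An $r$-tie with $p$ therefore lies within $O(r)$ of $p$ in the $m-1$ directions of $K$, and within $O(\sqrt r)$ in the others. So the tie dimension is at most $d_x+(d-m+1)/2$.

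The next model lets us ask whether this gain persists without concavity or smoothness.

**Definition 2 (Smoothed model).** An adversary chooses the contexts and a $\frac12$-Lipschitz function $f:\mathcal X\times\mathcal Y\to\mathbb R^m$. Then
$$\mu(x,y)=f(x,y)+Ay,$$
where the random $m\times d$ matrix $A$ has a fixed bounded density and entries of absolute value at most $1/(256d)$. The noise vectors are i.i.d. standard Gaussian and independent of $A$. The learner knows neither $f$ nor $A$. The minimax regret is
$$\mathcal R(T)=\inf_{\text{learner}}\ \sup_{f,\,x_{1:T}}\mathrm E[\mathrm{Reg}(T)].$$

For instance, the entries of $A$ may be independent and uniform on an arbitrarily short fixed interval around zero.

The symbols $\lesssim$, $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide constants and powers of $\log T$. These, and the constants $C$, depend only on $d_x,d,m$ and the bound on the density.

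## 4 THE LEARNING ALGORITHM

For $u\in\mathbb R^m$, let $\bar u=\frac1m\sum_iu^i$ and $|u|=\frac1m\sum_i|u^i|$. Define
$$r_j=2^{-j},\qquad \ell=\lceil17+\log m+(d_x+d+1)\log(2T)\rceil,\qquad n_j=2\ell r_j^{-2}.$$
A *cell of level $j$* is a dyadic cube of side $r_j$ in $\mathcal X$ or $\mathcal Y$. ACZ partitions $\mathcal X$ into active cells. An active cell $Q$ of level $j$ holds a list $S_Q$ of centers of level-$j$ arm cells. It also holds a score $F_Q(y,u)$ for an arm $y$ with reward vector $u$.

**Algorithm 1: Anchored Contextual Zooming**

*Input:* $T$; levels $0\le I<J$ with $2^J\le2T$; weights $a_j,b_j\ge0$ with $\sum_{j<J}(a_j+b_j)\le\frac12$.

*Init:* Activate $Q=\mathcal X$, with $S_Q$ containing only the center of $\mathcal Y$ and $F_Q(y,u)=\bar u$.

*Round $t$:* Let $Q$ be the active cell containing $x_t$, and let $j$ be its level. Select an arm of $S_Q$ that has been selected least often in $Q$. If $j<J$ and every arm of $S_Q$ now has $n_j$ samples in $Q$, split $Q$ as follows.

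1. For $y\in S_Q$, compute the mean $\hat\mu(y)$ of these samples and $\hat F(y)=F_Q(y,\hat\mu(y))$.
2. If $j\ne I$, let the *anchor* $z$ maximize $\hat F$. If $j=I$, draw $z$ from $\{y\in S_Q:\hat F(y)\ge\max\hat F-\ell r_j\}$ with probability proportional to $\exp(\hat F(z)/r_j)$.
3. Set $F'(y,u)=F_Q(y,u)-a_j|u-\hat\mu(z)|-b_j\|y-z\|_\infty$.
4. Keep the arms with $F'(y,\hat\mu(y))\ge\hat F(z)-3\ell r_j$.
5. Replace $Q$ by its children. Each child receives the score $F'$ and the centers of the children of the kept arm cells.

The weights $a_j$ confine the surviving reward vectors to a small ball. Since their sum is at most $\frac12$, the score remains increasing in every objective. The weights $b_j$ are needed only in Theorem 3.

## 5 REGRET ANALYSIS

We first bound the regret on every instance and then turn to the smoothed model.

Fix a context $x$ and omit it from the notation. Level $j$ is *reached* if the level-$j$ cell containing $x$ is activated. In that case, let $F_j$ be its score and let $U_j=U_j(x)$ be the union of its listed closed arm cells. Otherwise let $U_j=\emptyset$. The sets $U_j$ are nested. Define
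$$\Phi_j(y)=F_j(y,\mu(y)),\qquad M_j=\max_{\mathcal Y}\Phi_j,\qquad G_j=M_j-\Phi_j .$$
If the cell is split, let $\hat\mu_j$ and $z_j$ be its estimates and anchor, and put
$$\theta_j=F_j(z_j,\hat\mu_j(z_j)),\qquad \Pi_j(y)=\Phi_j(y)-\Phi_{j+1}(y)=a_j|\mu(y)-\hat\mu_j(z_j)|+b_j\|y-z_j\|_\infty .$$
The first lemma is proved in Appendix A.

**Lemma 1.** There is an event $\mathcal E$ of probability at least $1-1/T$ on which the following holds. For every $x$, every split at level $j$, every listed center $y'$, and every $y$ in the cell of $y'$,
$$|F_i(y',\hat\mu_j(y'))-\Phi_i(y)|\le3r_j,\qquad i\in\{j,j+1\}.\tag{1}$$

Next we show that changing the score never invalidates an earlier elimination.

**Lemma 2.** On $\mathcal E$, at every level $j$ that is reached,
$$\{G_j\le4\ell r_j\}\subseteq U_j\subseteq\{G_j\le10\ell r_j\}.$$
If $j\ge1$, then also $\Pi_{j-1}\le10\ell r_j$ on $U_j$.

*Proof.* The claim holds at level 0, since $U_0=\mathcal Y$ and $G_0\le1$. Suppose it holds at level $j$ and the cell is split. A maximizer of $\Phi_j$ lies in $U_j$, and the new penalty vanishes at $(z_j,\hat\mu_j(z_j))$. So (1) gives
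$$\theta_j\ge M_j-3r_j-\ell r_j\mathbf 1\{j=I\},\qquad M_{j+1}\ge\theta_j-3r_j.\tag{2}$$
In particular, $0\le M_j-M_{j+1}\le2\ell r_j$.

Suppose $G_{j+1}(y)\le4\ell r_{j+1}=2\ell r_j$. Then $G_j(y)\le G_{j+1}(y)+M_j-M_{j+1}\le4\ell r_j$, so $y\in U_j$. The new estimated score of its cell is at least
$$M_{j+1}-2\ell r_j-3r_j\ge\theta_j-3\ell r_j .$$
Hence the cell is kept.

Conversely, suppose $y\in U_{j+1}$. Then $\Phi_{j+1}(y)\ge\theta_j-3\ell r_j-3r_j\ge M_j-5\ell r_j$. Both $G_{j+1}(y)$ and $\Pi_j(y)$ are at most $M_j-\Phi_{j+1}(y)\le10\ell r_{j+1}$. ∎

We say that ACZ uses *reward anchors* if $b_j=0$ and $a_j=\mathbf 1\{j\ge I\}/(2J)$. Let $\varepsilon_j=40m\ell Jr_j$.

**Lemma 3.** With reward anchors, the following hold on $\mathcal E$ at every level $j$ that is reached.

(i) Every maximizer of $\Phi_j$ is Pareto optimal and lies in $U_j$.

(ii) $\Delta\le20\ell r_j$ on $U_j$.

(iii) If $j>I$, then $\mu(U_j)$ has Euclidean diameter at most $\varepsilon_j$.

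*Proof.* If $u'\ge u$ coordinatewise, then $\bar u'-\bar u=|u'-u|$. The penalties change by at most half of this amount, so the score increases by at least $\frac12|u'-u|$. Thus maximizers are Pareto optimal and $\Delta\le2G_j$. Lemma 2 now gives (i) and (ii). For $j>I$, it also gives $|\mu(y)-\hat\mu_{j-1}(z_{j-1})|\le20\ell Jr_j$ on $U_j$. Part (iii) follows from $\|u\|_2\le m|u|$. ∎

The number of rounds spent at level $j<J$ is at most
$$n_j\sum_{Q\text{ of level }j}|S_Q|=n_jr_j^{-d_x-d}\int_{\mathcal X}\mathrm{vol}\,U_j(x)\,dx .$$
By Lemma 3(ii), on $\mathcal E$ and for every $J'\le J$,
$$\mathrm{Reg}(T)\lesssim Tr_{J'}+\sum_{j<J'}r_j^{-1-d_x-d}\int_{\mathcal X}\mathrm{vol}\,U_j(x)\,dx.\tag{3}$$

**Theorem 1.** Run ACZ with reward anchors, $I=0$ and $J=\lceil\log_2T\rceil$. If the tie dimension is at most $e$ with constant $c$, then with probability at least $1-1/T$,
$$\mathrm{Reg}(T)\lesssim c\,T^{(1+e)/(2+e)} .$$
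The algorithm needs neither $e$ nor $c$.

*Proof.* By Lemma 3(i) and (iii), the integral in (3) is at most $c\,\varepsilon_j^{d_x+d-e}$. This is trivial when $\varepsilon_j\ge1$, which includes $j=0$. Hence $\mathrm{Reg}(T)\lesssim Tr_{J'}+c\,r_{J'}^{-1-e}$. Take $J'=\lceil(\log_2T)/(2+e)\rceil$. ∎

We now consider the smoothed model. The trade-off on which ACZ settles depends on $A$, so it is not enough to count the ties of a fixed arm. We handle this by drawing one anchor at random and bounding the ties of all Pareto optimal vectors near it simultaneously.

Let $k=m-1$. Let $P$ be a $k\times m$ matrix with orthonormal rows orthogonal to $\mathbf 1$. For the fixed context, write
$$s(y)=\bar\mu(y)=\bar f(y)+\xi\cdot y,\qquad h(y)=P\mu(y)=Pf(y)+By,$$
where $\xi=A^\top\mathbf 1/m$ and $B=PA$. Then $\mu=s\mathbf 1+P^\top h$. If $y^*$ is Pareto optimal, every $y$ is no better than $y^*$ in some objective. Therefore
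$$s(y)\le s(y^*)+\|h(y)-h(y^*)\|_2\qquad\text{for all }y.\tag{4}$$

The density of $A$ is at most a constant times the standard Gaussian density. So, to bound the mean of a nonnegative quantity that is defined for every matrix, we may take $A$ to be standard Gaussian. In that case $\xi\sim N(0,\mathrm{Id}/m)$, the matrix $B$ is standard Gaussian, and the two are independent.

Fix a function $\psi$ that equals 1 on $[-3,3]$, is a polynomial on $(3,4]$, and vanishes elsewhere. Choose the polynomial so that $\int\tau^i\psi(\tau)\,d\tau=0$ for $i=0,\dots,d$. This is possible because the Gram matrix of the monomials on $(3,4]$ is invertible. For $\varepsilon>0$, $\tau\in\mathbb R$ and $\omega\in\mathbb R^k$, put
$$\Gamma(\tau,\omega)=\int_{\mathcal Y}\psi\Big(\frac{s(y)-\tau}{\varepsilon}\Big)e^{-\mathrm i\omega\cdot h(y)}\,dy .$$
We use the convention $\hat g(\omega)=\int g(v)e^{-\mathrm i\omega\cdot v}dv$. The next two lemmas are proved in Appendices B and C.

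**Lemma 4.** Let $A$ be standard Gaussian and $\varepsilon>0$.

(i) For all $B$ and $\omega$, $\ \mathrm E_\xi\,\varepsilon^{-1}\int_{\mathbb R}|\Gamma(\tau,\omega)|^2d\tau\le C\varepsilon^d$.

(ii) For all $\xi$, $\tau_0$ and $\omega\neq0$, $\ \mathrm E_B\,\varepsilon^{-1}\int_{\tau_0}^\infty|\Gamma(\tau,\omega)|^2d\tau\le C\|\omega\|_2^{-d}\,\mathrm{vol}\{s\ge\tau_0-3\varepsilon\}$.

(iii) $\mathrm E\big[\mathrm{vol}\{s\ge\max s-\varepsilon\}^2\big]\le C\varepsilon^d$.

**Lemma 5.** Partition $\mathbb R^k$ into a grid of cubes $W$ of side $w$. Let $W^*$ be the concentric cube of side $3w$. Every Schwartz function $g$ satisfies
$$\sum_W\sup_{W^*}|g|^2\le C\int\big(w^{-k}+\|\omega\|_2^k\big)\log^2(2+w\|\omega\|_2)\,|\hat g(\omega)|^2\,d\omega .$$

The following lemma is the main step. For $k\le d$, define
$$\nu=\min\{k,d-k\},\qquad\beta=k/2+\nu/4 .$$

**Lemma 6.** Consider the smoothed model with $k=m-1\le d$, and use reward anchors. For every $x$ and every $j>I$ with $\varepsilon_j\le r_I$,
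$$\mathrm E[\mathbf 1_{\mathcal E}\,\mathrm{vol}\,U_j]\lesssim r_j^{d/2}\big(r_j^{k/2}+r_I^\beta\big).$$

*Proof.* Put $\varepsilon=\varepsilon_j$ and $w=\varepsilon_I$.

*Step 1: The law of the random anchor.* Let $\tilde z$ be uniform in the cell of $z_I$, and define
$$V(y)=\mathrm{vol}\{y':s(y')\ge s(y)-17r_I\}.$$
Condition on $A$ and on the history just before $z_I$ is drawn. Suppose that the estimates computed so far are accurate in the sense of Appendix A, since otherwise $\mathcal E$ fails. Then Lemma 2 applies up to level $I$, and $\Phi_I=s$.

Let $z$ be an arm eligible for the draw, and let $y$ lie in its cell. By (1), $s(y)\ge\max s-2\ell r_I$. The set defining $V(y)$ is therefore contained in $\{G_I\le3\ell r_I\}\subseteq U_I$. It meets at least $V(y)r_I^{-d}$ listed cells, and each of them has $\hat F\ge\hat F(z)-23r_I$. The ineligible arms carry at most half of the total exponential weight, because $2^{dI}e^{-\ell}\le1$. Hence
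$$\text{the conditional density of $\tilde z$ at $y$ is at most }2e^{23}/V(y).\tag{5}$$

Also $r_I^d\le V(y)\le1$, by Assumption 1. So $\tilde z$ lies in one of the sets
$$Z_\rho=\{y:\ \rho^d\le V(y)<(2\rho)^d,\ \ s(y)\ge\max s-2\ell r_I\},\qquad\rho\in\{r_0,\dots,r_I\}.$$
These sets depend on $\xi$ but not on $B$. If $Z_\rho\ne\emptyset$, let $\tau_\rho=\inf_{Z_\rho}s$. Choosing $y\in Z_\rho$ with $s(y)\le\tau_\rho+r_I$ shows that
$$\mathrm{vol}\,Z_\rho\le\mathrm{vol}\{s\ge\tau_\rho-16r_I\}\le(2\rho)^d.\tag{6}$$

*Step 2: A bound that holds for all later anchors.* Fix a smooth $\varphi\ge0$ on $\mathbb R^k$ that equals 1 on the unit ball and vanishes outside the ball of radius 2. Define
$$\Psi(\tau,v)=\int_{\mathcal Y}\psi\Big(\frac{s(y)-\tau}\varepsilon\Big)\varphi\Big(\frac{v-h(y)}\varepsilon\Big)dy,\qquad H_{\rho,W}^2=\frac1\varepsilon\int_{\tau_\rho-13r_I}^\infty\ \sup_{v\in W^*}\Psi(\tau,v)^2\,d\tau .$$
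Here $W$ ranges over the cubes of Lemma 5, and $H_{\rho,W}=0$ if $Z_\rho=\emptyset$. We claim that on $\mathcal E$,
$$\tilde z\in Z_\rho\ \text{ and }\ h(\tilde z)\in W\quad\Longrightarrow\quad\mathrm{vol}\,U_j\le H_{\rho,W}.\tag{7}$$

We may assume that level $j$ is reached. Let $y^*$ maximize $\Phi_j$, and write $s^*=s(y^*)$ and $h^*=h(y^*)$. Let $|\tau-s^*|\le\varepsilon$. Wherever $\varphi((h^*-h(y))/\varepsilon)\neq0$, inequality (4) gives $(s(y)-\tau)/\varepsilon\le3$. So the integrand of $\Psi(\tau,h^*)$ is nonnegative, although $\psi$ changes sign. By Lemma 3(iii), it equals 1 on $U_j$. Thus
$$\Psi(\tau,h^*)\ge\mathrm{vol}\,U_j\qquad\text{whenever }|\tau-s^*|\le\varepsilon .$$

The anchor's cell is always kept, so $\tilde z$ and $y^*$ both lie in $U_{I+1}$. Lemma 3(iii) gives $h^*\in W^*$. By (1) and (2),
$$s^*\ge M_j\ge M_{I+1}-6\sum_{i>I}r_i\ge\theta_I-9r_I\ge s(\tilde z)-12r_I .$$
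Since $\varepsilon\le r_I$, the interval $|\tau-s^*|\le\varepsilon$ lies in the range of integration defining $H_{\rho,W}$. This proves (7).

Combining (5) and (7) gives
$$\mathrm E[\mathbf 1_{\mathcal E}\mathrm{vol}\,U_j\mid A]\le C\sum_\rho\rho^{-d}\sum_W\mathrm{vol}(Z_\rho\cap h^{-1}W)\,H_{\rho,W}.\tag{8}$$
The right side does not involve the algorithm and is defined for every matrix. From now on we take $A$ to be standard Gaussian.

*Step 3: The anchor is spread over many cubes.* Let $\pi_\rho=\Pr(Z_\rho\ne\emptyset)$. If $Z_\rho\neq\emptyset$, then $\mathrm{vol}\{s\ge\max s-3\ell r_I\}\ge\rho^d$. Lemma 4(iii) and Markov's inequality give $\pi_\rho\lesssim\min\{1,(\sqrt{r_I}/\rho)^{2d}\}$. Hence
$$\pi_\rho\,\rho^\nu\lesssim r_I^{\nu/2}.\tag{9}$$

The vector $B(y-y')$ has law $N(0,\|y-y'\|_2^2\,\mathrm{Id})$. So $h(y)$ and $h(y')$ fall in the same cube with probability at most $\min\{1,(w/\|y-y'\|_2)^k\}$. Integrate this over $y'\in Z_\rho$. The part with $\|y-y'\|_2\le\rho$ is $\lesssim w^k\rho^{d-k}$ because $k\le d$. The remaining part has the same bound by (6). Integrating over $y\in Z_\rho$ and averaging over $\xi$, we obtain
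$$\mathrm E\sum_W\mathrm{vol}(Z_\rho\cap h^{-1}W)^2\lesssim\pi_\rho\,w^k\rho^{2d-k}.\tag{10}$$

*Step 4: Few cubes contain many ties.* The Fourier transform of $\Psi(\tau,\cdot)$ is $\varepsilon^k\hat\varphi(\varepsilon\omega)\Gamma(\tau,\omega)$. Since $\tau_\rho$ depends only on $\xi$, Lemma 4(i), Lemma 4(ii) and (6) give
$$\mathrm E\Big[\mathbf 1\{Z_\rho\neq\emptyset\}\,\frac1\varepsilon\int_{\tau_\rho-13r_I}^\infty|\Gamma(\tau,\omega)|^2d\tau\Big]\le C\min\{\varepsilon^d,\ \rho^d\|\omega\|_2^{-d}\}.$$
Apply Lemma 5 for each $\tau$, substitute $\eta=\varepsilon\omega$, and use $w/\varepsilon\le2T$. This yields
$$\mathrm E\sum_WH_{\rho,W}^2\le C\varepsilon^d\int\Big(\frac{\varepsilon^k}{w^k}+\|\eta\|_2^k\Big)\min\Big\{1,\frac{\rho^d}{\|\eta\|_2^d}\Big\}\log^2(2+2T\|\eta\|_2)\,|\hat\varphi(\eta)|^2d\eta .$$
The function $\hat\varphi$ decays rapidly. In polar coordinates, the first term in parentheses contributes $\lesssim(\varepsilon/w)^k\rho^k$ to the integral. The second contributes $\lesssim\rho^{\min\{2k,d\}}=\rho^{k+\nu}$. Therefore
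$$\mathrm E\sum_WH_{\rho,W}^2\lesssim\varepsilon^d\rho^k\big((\varepsilon/w)^k+\rho^\nu\big).\tag{11}$$

By Cauchy–Schwarz, (10), (11) and (9), the mean of the term indexed by $\rho$ in (8) is
$$\lesssim\big(\varepsilon^d\,\pi_\rho\,(\varepsilon^k+w^k\rho^\nu)\big)^{1/2}\lesssim r_j^{d/2}\big(r_j^{k/2}+r_I^{k/2+\nu/4}\big).$$
There are $I+1\lesssim1$ such terms. ∎

**Theorem 2.** In the smoothed model, let $k=\min\{m-1,d\}$, let $\nu$ and $\beta$ be as above, and put $L=1+d_x+d/2$. Define $D$ by
$$1+D=\max\Big\{L-\frac k2,\ \frac{L^2}{L+\beta}\Big\}.$$
Run ACZ on the first $k+1$ objectives with reward anchors, $J=\lceil(\log_2T)/(2+D)\rceil$ and $I=\lfloor J(1+D)/L\rfloor$. Then, for every $f$ and every context sequence,
$$\mathrm E[\mathrm{Reg}(T)]\lesssim T^{(1+D)/(2+D)} .$$
We always have $D\le d_x+d/2-k/4$. Moreover, $D=d^*$ whenever
$$\min\{k,d-k\}\,(2d_x+2+d-k)\ge2k^2.\tag{12}$$

*Proof.* Discarding objectives can only increase $\Delta$, and the retained rows of $A$ have a bounded density. So we may assume $m=k+1$. The complement of $\mathcal E$ contributes at most 1 to the expected regret. We take expectations in (3) with $J'=J$ and distinguish three kinds of levels.

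If $j\le I$, then $\Phi_j=s$. Lemmas 2 and 4(iii) give $\mathrm E[\mathbf 1_{\mathcal E}\mathrm{vol}\,U_j]\lesssim r_j^{d/2}$. The level contributes $\lesssim r_I^{-L}\le r_J^{-1-D}$.

If $j>I$ and $\varepsilon_j>r_I$, then $r_I\lesssim r_j$ and $U_j\subseteq U_I$. The same bound follows.

At every other level, Lemma 6 bounds the contribution by
$$r_j^{-L}\big(r_j^{k/2}+r_I^\beta\big)\lesssim r_J^{-(L-k/2)}+r_J^{-L+\beta(1+D)/L}\lesssim r_J^{-1-D}.$$
The last step is the definition of $D$. Hence $\mathrm E[\mathrm{Reg}(T)]\lesssim Tr_J+r_J^{-1-D}$, which is the stated bound.

Finally, $L-1-D=\min\{k/2,\ L\beta/(L+\beta)\}$. This is at least $k/4$, because $L$ and $\beta$ are both at least $k/2$. It equals $k/2$ exactly when $\nu(2L-k)\ge2k^2$, which is (12). ∎

When there are many objectives, we place the anchors in the arm set instead. ACZ then searches locally for a high average reward. An arm with a better average is unlikely to be better in every objective.

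**Theorem 3.** In the smoothed model, suppose that
$$(m-1-d)(1+d_x)\ge d.\tag{13}$$
Let $J=\lceil(\log_2T)/(2+d_x)\rceil$, $\gamma=(1+d_x)/d$ and $\lambda_j=(r_j/r_J)^\gamma$. Run ACZ with $I=0$, $a_j=0$ and $b_j=(2^\gamma-1)/(2\lambda_j)$. Then, for every $f$ and every context sequence,
$$\mathrm E[\mathrm{Reg}(T)]\lesssim T^{(1+d_x)/(2+d_x)} .$$

*Proof.* Let $k=m-1$. A geometric sum gives $\sum_{l<i}b_l\le1/(2\lambda_i)$ for $i\le J$, so the weights are admissible.

Work on $\mathcal E$. For $j\ge1$, Lemma 2 places $U_j$ within distance $10\ell r_j/b_{j-1}$ of $z_{j-1}$. Each list at level $j$ therefore has $\lesssim\lambda_j^d$ arms. The number of rounds at level $j<J$ is $\lesssim r_j^{-2-d_x}\lambda_j^d=r_j^{-1}r_J^{-1-d_x}$. Writing $j_t$ for the level used in round $t$, we get
$$\sum_tr_{j_t}\lesssim Tr_J+r_J^{-1-d_x}.\tag{14}$$

Suppose $y\in U_j$ has $\Delta(y)>20\ell r_j$, and let $y'$ attain this gap. Then $\delta=s(y')-s(y)$ lies in $[\Delta(y),1]$. Choose $i\le j$ with $20\ell r_i<\delta\le40\ell r_i$. Since $y\in U_i$, Lemma 2 gives
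$$\delta\le10\ell r_i+\|y'-y\|_\infty/(2\lambda_i).$$
Thus $\|y'-y\|_\infty\ge20\ell\lambda_ir_i$. All coordinates of $\mu(y')-\mu(y)$ are positive, so its Euclidean norm is at most $m\delta$. Rounding $y'$ to a center shows that the following event occurs:
$$\mathcal B_i(x,y):\quad\text{some level-$i$ center $y''$ has }\ \|y''-y\|_\infty\ge\lambda_ir_i\ \text{ and }\ \|h(y'')-h(y)\|_2\le41m\ell r_i .$$
Consequently, on $\mathcal E$,
$$\mathrm{Reg}(T)\le20\ell\sum_tr_{j_t}+40\ell\sum_t\sum_{i\le J}r_i\mathbf 1_{\mathcal B_i(x_t,y_t)}.\tag{15}$$

The last sum is defined for every $A$, so we bound its mean with $A$ standard Gaussian. Since all $a_j$ vanish, ACZ uses only the average of the reward coordinates. Hence $y_t$ is a function of $\xi$ and the noise, and it is independent of $B$.

A given center $y''$ satisfies the condition on $h$ with probability $\lesssim(r_i/\|y''-y_t\|_\infty)^k$. At most $C(2^n\lambda_i)^d$ centers lie at distance between $2^n\lambda_ir_i$ and $2^{n+1}\lambda_ir_i$ from $y_t$. Condition (13) says that $\gamma(k-d)\ge1$. Therefore
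$$\Pr\big(\mathcal B_i(x_t,y_t)\big)\lesssim\sum_{n\ge0}(2^n\lambda_i)^{d-k}\lesssim\lambda_i^{d-k}\le r_J/r_i .$$
The last sum in (15) has mean $\lesssim Tr_J$. Together with (14) and Lemma 1, this proves the theorem. ∎

**Corollary 1.** Fix $f$ and an infinite context sequence, and restart ACZ with horizons $2,4,8,\dots$. For Lebesgue-almost every $A$ with entries bounded by $1/(256d)$, the rates in Theorems 2 and 3 hold for $\mathrm{Reg}(T)$ almost surely as $T\to\infty$, under the conditions of those theorems.

*Proof.* Take $A$ uniform. By Markov's inequality, the regret of the $n$th run exceeds $n^2$ times its mean with probability at most $n^{-2}$. Apply the Borel–Cantelli lemma, sum over the runs, and use Fubini's theorem. ∎

## 6 LOWER BOUND

The objectives in the smoothed model are almost surely distinct, so the reduction to one objective used in [1] is unavailable. We instead hide enough small peaks to dominate the whole Pareto front of a known instance.

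**Theorem 4.** There is a constant $c>0$ such that the following hold for all large $T$, even if the learner is told $A$.

(i) $\mathcal R(T)\ge c\,T^{(1+d^*)/(2+d^*)}/\log T$.

(ii) Let $\alpha\in\mathbb R^m$ be any probability vector. The smoothed minimax regret for the scalar objective $\alpha\cdot\mu$ satisfies the same bound with $d_x+d/2$ in place of $d^*$.

*Proof.* We first prove (i). Let $q=\max\{d-m+1,0\}$, let $y_0$ be the center of $\mathcal Y$, and let $r>0$ be small. We construct a scalar function $f_0$ and a random finite set $\mathcal Z\subset\mathcal Y$, neither depending on $A$. Writing $\mu_0(y)=f_0(y)\mathbf 1+Ay$, they will have two properties for every admissible $A$.

- **(P1)** With probability at least $3/4$, every $y$ has some $z\in\mathcal Z$ with $\mu_0^i(z)\ge\mu_0^i(y)-r/2$ for all $i$.
- **(P2)** Each fixed arm is within supremum distance $4r$ of $\mathcal Z$ with probability at most $\phi$, where $\phi\le1/16$ and $c'r^{q/2}\le\phi\le Cr^{q/2}\log(1/r)$ for a constant $c'>0$.

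*Construction for $q\ge1$.* Let $f_0(y)=-\|y-y_0\|_2^2/(4d)$, which is $\frac14$-Lipschitz. Let $\mathcal Z$ consist of $N=\lceil C_1r^{q/2-d}\log(1/r)\rceil$ independent uniform points. Then (P2) holds with $\phi=N(8r)^d$.

Up to additive constants, $\mu_0^i(y)=-\|y-p_i\|_2^2/(4d)$. Here $p_i=y_0+2dA_i\in[\frac14,\frac34]^d$, and $A_i$ is the $i$th row of $A$. Let $K$ be the convex hull of the $p_i$. Let $\mathcal D$ be the ball of radius $\sqrt r$ in a $q$-dimensional subspace orthogonal to all differences $p_i-p_{i'}$.

Take a Euclidean $r/4$-net of $K$ with at most $Cr^{-d}$ points. For each net point $p'$, the $r/4$-neighborhood of $p'+\mathcal D$ lies in $\mathcal Y$ and has volume at least a constant times $r^{d-q/2}$. For large $C_1$, a union bound shows that $\mathcal Z$ meets all these neighborhoods with probability at least $3/4$.

On that event, take any $y$ and let $p$ be its projection onto $K$. Some $z\in\mathcal Z$ lies within $r/2$ of a point $p+v$ with $v\in\mathcal D$. Projection does not increase the distance to any $p_i$, and $\mu_0$ is $\frac12$-Lipschitz. Hence
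$$\mu_0^i(z)\ge\mu_0^i(p+v)-\frac r4=\mu_0^i(p)-\frac{\|v\|_2^2}{4d}-\frac r4\ge\mu_0^i(y)-\frac r2 .$$
This proves (P1).

*Construction for $q=0$.* Let $f_0(y)=-\frac14(\|y-y_0\|_\infty-64r)_+$. Let $\mathcal Z=\{z\}$, with $z$ uniform on $\{\|z-y_0\|_\infty\le64r\}$. Then (P2) holds with $\phi=1/16$. With $\sigma=\|y-y_0\|_\infty$, property (P1) follows from
$$\mu_0^i(z)-\mu_0^i(y)\ge\tfrac14(\sigma-64r)_+-\frac{\sigma+64r}{256}\ge-\frac r2 .$$

*The instance.* Take a set $\mathcal C$ of $\lfloor1/(4r)\rfloor^{d_x}$ contexts at mutual distance at least $4r$. For each $x'\in\mathcal C$, draw an independent copy $\mathcal Z_{x'}$ of $\mathcal Z$. In every objective, set
$$f^i(x,y)=f_0(y)+\max_{x'\in\mathcal C,\ z\in\mathcal Z_{x'}}\Big(r-\tfrac14\|(x,y)-(x',z)\|_\infty\Big)_+ .$$
This function is $\frac12$-Lipschitz, and its law does not depend on $A$. Put $n_0=\lfloor1/(16mr^2)\rfloor$ and $n=\lfloor n_0/(8\phi)\rfloor\ge2n_0$. Present each context of $\mathcal C$ for $n$ rounds. We disregard any later rounds.

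*The regret.* Fix $A$ and $x'\in\mathcal C$. Call a round a *hit* if its context is $x'$ and its arm is within $4r$ of $\mathcal Z_{x'}$. Let $\mathcal H$ be the event that at least $n_0$ hits occur.

For fixed peak locations, compare the true instance with the one in which the peaks of $x'$ are removed. The reward laws differ only at hits, by a Kullback–Leibler divergence of at most $mr^2/2$ each. The event $\mathcal H$ is determined by the history stopped at the $n_0$th hit. The divergence between the two laws of this history is at most $n_0mr^2/2\le1/32$. By Pinsker's inequality, the two probabilities of $\mathcal H$ differ by at most $1/8$.

When the peaks of $x'$ are removed, the selected arms are independent of $\mathcal Z_{x'}$. Averaging over the peaks, (P2) and Markov's inequality bound the probability of $\mathcal H$ in that instance by $n\phi/n_0\le1/8$. Hence $\Pr(\mathcal H)\le1/4$ in the true instance.

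With probability at least $1/2$, (P1) holds for $\mathcal Z_{x'}$ and $\mathcal H$ fails. Then at least $n/2$ rounds with context $x'$ are not hits, and each of them has $\Delta\ge r/2$. Summing over $x'$ gives
$$\mathrm E[\mathrm{Reg}(T)]\ge|\mathcal C|\,nr/8 .$$
Take $r=C_2T^{-1/(2+d_x+q/2)}$ with $C_2$ large. Then $|\mathcal C|n$ is at most $T$ and at least a constant times $T/\log T$. Since $d^*=d_x+q/2$, this proves (i).

For (ii), use the first construction with $q=d$. Up to a constant, $\alpha\cdot\mu_0(y)=-\|y-p_\alpha\|_2^2/(4d)$, where $p_\alpha=\sum_i\alpha_ip_i$. Taking $K=\{p_\alpha\}$ gives (P1) for this scalar objective. The rest of the proof is unchanged. ∎

Theorems 2, 3 and 4 together give the main result.

**Corollary 2.** If (12) or (13) holds, then
$$\mathcal R(T)=\tilde\Theta\big(T^{(1+d^*)/(2+d^*)}\big),\qquad d^*=d_x+\tfrac12\max\{d_y-m+1,\,0\}.$$
In particular, this holds in each of the following cases:

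- $m=2$ and $d_y\ge2$;
- $d_y\ge3(m-1)$;
- $m\ge2d_y+1$;
- $d_x\ge d_y^2$ and $m\ne d_y+1$.

## 7 CONCLUSION

We showed that Pareto regret can be bounded in terms of near ties in reward space. After a small random linear perturbation of any Lipschitz reward, it grows polynomially more slowly than the smoothed minimax regret of any single objective. In the range of Corollary 2, each additional objective removes exactly half an arm dimension, until only the context dimension remains.

When both (12) and (13) fail, our bounds do not match. There, with $k=\min\{m-1,d_y\}$, they place the optimal dimension between $d_x+d_y/2-k/2$ and $d_x+d_y/2-k/4$. Closing this gap is open. We have also not optimized the logarithmic factors, whose powers grow with the dimensions.

## APPENDIX

### APPENDIX A - PROOF OF LEMMA 1

Fix a context cell and an arm center of level $j<J$, and fix an objective. At most $n_j$ samples are collected for this pair. Whether a round contributes a sample is decided before its noise is drawn. The exponential supermartingale bound therefore shows that the sum of these noise terms exceeds $n_jr_j$ in absolute value with probability at most $2e^{-n_jr_j^2/2}=2e^{-\ell}$.

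Call an estimate *accurate* if this does not happen in any objective. There are at most $(2T)^{d_x+d}$ pairs. So the event $\mathcal E$ that all estimates are accurate has probability at least $1-2m(2T)^{d_x+d}e^{-\ell}\ge1-1/T$.

By Assumption 1, an accurate estimate satisfies $\|\hat\mu_j(y')-\mu(x,y)\|_\infty\le2r_j$ for all $x$ and $y$ in the two cells. The error in either score is then at most
$$2r_j\Big(1+\sum_la_l\Big)+r_j\sum_lb_l\le3r_j .\qquad∎$$

### APPENDIX B - PROOF OF LEMMA 4

Let $\zeta\sim N(0,\sigma^2\mathrm{Id})$ in $\mathbb R^d$ and $g\in L^2(\mathcal Y)$. Bounding the Gaussian density by its maximum and using Plancherel's identity gives
$$\mathrm E\Big|\int_{\mathcal Y}g(y)e^{-\mathrm i\zeta\cdot y}dy\Big|^2\le C\sigma^{-d}\|g\|_2^2.\tag{16}$$

(i) Plancherel's identity in $\tau$ gives
$$\frac1\varepsilon\int|\Gamma(\tau,\omega)|^2d\tau=\frac\varepsilon{2\pi}\int_{\mathbb R}|\hat\psi(\varepsilon\eta)|^2\,\Big|\int_{\mathcal Y}e^{-\mathrm i\eta\bar f(y)-\mathrm i\omega\cdot h(y)}\,e^{-\mathrm i\eta\xi\cdot y}dy\Big|^2d\eta .$$
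The function $h$ does not depend on $\xi$. Apply (16) with $\zeta=\eta\xi$ and rescale $\eta$. The expectation is at most $C\varepsilon^d\int|\hat\psi(\eta)|^2|\eta|^{-d}d\eta$. This integral converges at infinity because $\psi\in L^2$. It converges at zero because the vanishing moments give $\hat\psi(\eta)=O(|\eta|^{d+1})$.

(ii) Apply (16) with $\zeta=B^\top\omega\sim N(0,\|\omega\|_2^2\,\mathrm{Id})$ to get
$$\mathrm E_B|\Gamma(\tau,\omega)|^2\le C\|\omega\|_2^{-d}\int_{\mathcal Y}\psi\big((s(y)-\tau)/\varepsilon\big)^2dy .$$
Integrate over $\tau\ge\tau_0$. Only points with $s(y)\ge\tau_0-3\varepsilon$ contribute, and each contributes at most $\varepsilon\|\psi\|_2^2$.

(iii) Suppose $|\tau-\max s|\le\varepsilon$. The integrand of $\Gamma(\tau,0)$ is then nonnegative, and it equals 1 on $\{s\ge\max s-\varepsilon\}$. Now apply (i) with $\omega=0$. ∎

### APPENDIX C - PROOF OF LEMMA 5

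This is a standard inequality of Plancherel–Pólya type. Let $\Omega_i=2^i/w$ and write $g=\sum_{i\ge0}g_i$. Here $\hat g_0$ is the restriction of $\hat g$ to $\|\omega\|_2\le\Omega_0$, and for $i\ge1$, $\hat g_i$ is its restriction to $\Omega_{i-1}<\|\omega\|_2\le\Omega_i$. The series converges uniformly because $\hat g\in L^1$.

Fix a Schwartz function $\chi$ with $\hat\chi=1$ on the unit ball, and let $\chi_i(v)=\Omega_i^k\chi(\Omega_iv)$. Then $g_i=g_i*\chi_i$, so Cauchy–Schwarz gives $|g_i|^2\le\|\chi\|_1\,(|g_i|^2*|\chi_i|)$.

Since $\Omega_i\ge1/w$, we have $|\chi_i(v)|\le C\Omega_i^k(1+\|v\|_2/w)^{-k-1}$. Therefore $\sum_W\sup_{v\in W^*}|\chi_i(v-v')|\le C\Omega_i^k$ for every $v'$. It follows that
$$\sum_W\sup_{W^*}|g_i|^2\le C\,\Omega_i^k\,\|g_i\|_2^2 .$$
Finally, $|g|^2\le C\sum_i(1+i)^2|g_i|^2$ by Cauchy–Schwarz. On the support of $\hat g_i$,
$$(1+i)^2\Omega_i^k\le C\big(w^{-k}+\|\omega\|_2^k\big)\log^2(2+w\|\omega\|_2).$$
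Summing over $i$ and applying Plancherel's identity completes the proof. ∎
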